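# Minimax limits of high-dimensional weighted mean regression with variance-inflated outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a sparse mean regression can be estimated when a fraction $\eta$ of the errors are divided by unknown weights in $(0,1)$. The weights are independent of the covariates and errors, and the covariates are uncontaminated, isotropic and sub-Gaussian. The errors have conditional mean zero and $(1+\delta)$th moment at most one. Their law may be asymmetric and may depend on the covariates. Let $\kappa=\delta/(1+\delta)$ and $r=d\log(ep/d)/n$, where $d$ is the sparsity. For $p\ge n$ and small $r$ and $\eta$, the minimax $L_2$ rate is $r^{\min\{\kappa,1/2\}}+\eta^{\kappa}$. An explicit example shows that, as $\eta\to0$, rescaling errors at random destroys identifiability as much as replacing responses arbitrarily, including the leading constant. If the errors also satisfy $P(|\varepsilon|\le t)\le Lt$ for a fixed, sufficiently large $L$, the minimax rate becomes $r^{\min\{\kappa,1/2\}}+(\eta r)^{\kappa/2}+\eta^{\delta}$. A single minimum distance estimator, for which no efficient algorithm is provided, attains both rates.

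## 1 Introduction

An outlier is often modelled as an observation with the right mean and an inflated variance (Tukey, 1960; Cook et al., 1982). This view suggests estimating a weight for each observation together with the regression coefficients. Gao and Fang (2016) did so for least squares, and Gao and Feng (2018) for least absolute deviations. Li et al. (2023) combined penalized weights with the adaptive Huber loss of Fan et al. (2017) and Sun et al. (2020), in order to estimate a conditional *mean* under asymmetric and heteroscedastic errors. For $d$ active variables and $q$ outliers, their Theorem 2 states an $L_2$ error bound of order
$$(d+q)^{1/2}\{\log(p+n)/n\}^{\min\{\delta/(1+\delta),\,1/2\}}. \tag{1}$$
They also dispense with the condition of Gao and Feng (2018) on the error density at the origin. We ask what the best dependence on $q$ is, and whether the behaviour of the errors at the origin matters.

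For outliers with arbitrary values, the cost of a contaminated fraction $\eta=q/n$ is well understood through two-point arguments (Chen et al., 2018). Minsker et al. (2022) proved a lower bound of order $\eta^{\delta/(1+\delta)}$ for sparse regression with $1+\delta\ge2$ moments. Li and Neykov (2026) obtained the order $\sqrt\eta$ under finite variance in nonparametric regression. Such bounds rely on an adversary who chooses the outlying values. They do not apply to variance inflation, under which every response keeps the correct conditional mean.

Restricted outliers can be much less harmful. Consistency at a fixed contamination level is possible for mean shifts of a suitable known noise law (Diakonikolas, Iakovidis et al., 2026). It is also possible for Gaussian designs, when the noise is independent of the covariates (d'Orsi et al., 2021) or the clean noise is Gaussian (Diakonikolas, Gao et al., 2026). With Gaussian or suitably regular symmetric errors, even a majority of the variances may be inflated (Devroye et al., 2023; Compton and Schramm, 2026). To our knowledge, no minimax rate has been found for variance inflation of an unknown asymmetric error law.

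We find this rate for clean isotropic sub-Gaussian designs with $p\ge n$, weights that do not depend on the data, and error laws that may depend on the covariates. With unit variance bound, and with $\eta$ and $r=d\log(ep/d)/n$ small, the answer is as follows.

| Errors | Minimax $L_2$ rate |
|---|---|
| Conditional mean zero, variance at most one | $\sqrt r+\sqrt\eta$ |
| In addition $P(\lvert\varepsilon\rvert\le t)\le Lt$, with $L$ fixed and large enough | $\sqrt r+(\eta r)^{1/4}+\eta$ |

Under a variance bound alone, therefore, the contamination term in (1) can be improved by its logarithm and no further. A bounded density at the origin reduces the limiting bias from $\sqrt\eta$ to $\eta$, and this too is optimal. The terms $\sqrt\eta$ and $\eta$ both come from exact failures of identifiability, which persist when the law of the weights is known.

Section 2 gives the model and the estimator. Section 3 presents the examples, the matching bounds, and a limitation of fixed score functions. Section 4 works out one example numerically, and Section 5 concludes. Proofs are in the Appendix.

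## 2 Methodology

We observe $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ with
$$y_i=x_i^\top\beta^*+\varepsilon_i/w_i^*,\qquad i=1,\dots,n, \tag{2}$$
where the pairs $(x_i,\varepsilon_i)$ are independent copies of $(x,\varepsilon)$. The vector $\beta^*$ has at most $d$ nonzero entries, $1\le d\le p$. The weights $w_i^*\in(0,1]$ are unknown constants, and at most $q$ of them are smaller than one. Li et al. (2023) refer to true weights without writing down a generating model for them. Model (2) is the reading in which their weighted residual $w_i^*(y_i-x_i^\top\beta^*)$ is the regression error.

Fix $\delta>0$ and put
$$k=1+\delta,\qquad \kappa=\delta/k,\qquad \eta=q/n,\qquad r=d\log(ep/d)/n .$$
Let $\mathcal Q(\beta)$ be the set of laws of $(x,\,x^\top\beta+S\varepsilon)$ such that:

- $E(\varepsilon\mid x)=0$ and $E|\varepsilon|^k\le\sigma^k$;
- $S\ge1$ is independent of $(x,\varepsilon)$, and $P(S>1)\le\eta$.

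The law of $x$ is unrestricted here, and the definition makes sense for any $\eta\in[0,1)$. The average $\bar P$ of the laws of the $n$ observations lies in $\mathcal Q(\beta^*)$ whenever the errors satisfy the first requirement: take $S=1/w_I^*$ with $I$ uniform on $\{1,\dots,n\}$.

Our estimator follows the minimum distance principle (Donoho and Liu, 1988). Write $z_\pm=\max(\pm z,0)$ and $\rho_t(z)=\min(z_+/t,1)$. Let $\mathcal F_1$ consist of the functions
$$f(x,y)=1\{a\le x^\top u\le b\}\,\rho_t\big(\pm(y-x^\top\beta)\big)$$
with $a<b$, $t>0$, $\|u\|_0\le2d$ and $\|\beta\|_0\le d$. Let $\mathcal F=\mathcal F_1\cup\{f^2:f\in\mathcal F_1\}$. With $Pf=\int f\,dP$, define
$$D(P,Q)=\sup_{f\in\mathcal F}\frac{|Pf-Qf|}{\{r(Pf^2+Qf^2)\}^{1/2}+r}.$$
Let $P_n$ be the empirical law. We take $\widehat\beta$ to be any $d$-sparse vector for which some $\widehat Q\in\mathcal Q(\widehat\beta)$ satisfies
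$$D(P_n,\widehat Q)\le1+\inf_{\|\beta\|_0\le d}\ \inf_{Q\in\mathcal Q(\beta)}D(P_n,Q). \tag{3}$$

**Remark 1.** The estimator fits the law of the weights rather than the individual weights. It uses $(\sigma,\delta,d,q)$ but not the law of the design. Its purpose is to establish what is statistically attainable.

## 3 Theoretical results

We use the following conditions.

C1. $E(xx^\top)=I_p$, and $E\exp\{(x^\top u)^2/K^2\}\le2$ for all unit vectors $u$.

C2. $E(\varepsilon\mid x)=0$ and $E|\varepsilon|^{k}\le\sigma^{k}$.

C3. $P(|\varepsilon|\le\sigma t)\le Lt$ for all $t>0$.

C4. $p\ge n$ and $\max(r,\eta)\le c_0$, where $c_0>0$ is sufficiently small in terms of $(\delta,K)$, and also of $L$ when C3 is assumed.

**Remark 2.** Condition C1 allows an intercept. Condition C3 holds for some $L$ whenever $\varepsilon$ has a bounded density near zero, but it does not require a density.

### 3.1 Failure of identifiability

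Write $\|W\|_{L^k}=(E|W|^k)^{1/k}$.

**Theorem 1.** Let $0<\eta<1/2$, and let $x$ have any law.

(i) Suppose that
$$\|x^\top\beta\|_{L^k}\le\sigma\eta^\kappa\Big(\frac{1+\eta}{1+\eta^\delta}\Big)^{1/k}.$$
Then some law with this $x$-marginal belongs to both $\mathcal Q(\beta)$ and $\mathcal Q(-\beta)$. The two representations have the same law of $S$, and in each the error takes at most two values given $x$.

(ii) If some law with this $x$-marginal belongs to both $\mathcal Q(\beta)$ and $\mathcal Q(\beta')$, then
$$\tfrac12\|x^\top(\beta-\beta')\|_{L^k}\le\frac{\sigma\eta^\kappa}{1-2\eta}.$$
This remains true if each response is instead replaced, with probability $\eta$, by a draw from an arbitrary law depending on $x$.

The ratio of the two bounds tends to one as $\eta\to0$. Random weights with a known law are thus, to first order, as damaging as arbitrary replacement. For $\delta=1$ the bound in (i) is exactly $\sigma\sqrt\eta$.

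**Remark 3.** When $\beta$ consists of an intercept only, the errors in (i) are bounded and independent of $x$. The same example then confuses the intercepts $\pm\sigma\eta$ under the constraint $|\varepsilon|\le\sigma$. For slopes, the error law varies with $x$. The results of d'Orsi et al. (2021) indicate that some such dependence is needed.

The errors in Theorem 1 put most of their mass close to zero. The next example has bounded densities. Let $e_1$ be the first coordinate vector.

**Theorem 2.** Assume C1 and $0<\eta\le1/2$. There are $c,L_0>0$ depending only on $(\delta,K)$, and one law with the given $x$-marginal, such that this law belongs to $\mathcal Q(\theta e_1)$ for every $|\theta|\le c\sigma\eta^\delta$. All these representations have the same law of $S$. Their errors have conditional densities bounded by $L_0/(2\sigma)$, and so satisfy C3 with $L=L_0$.

### 3.2 Non-asymptotic minimax bounds

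Define
$$R_1=r^{\min\{\kappa,1/2\}}+\eta^\kappa,\qquad R_2=r^{\min\{\kappa,1/2\}}+(\eta r)^{\kappa/2}+\eta^\delta .$$

**Theorem 3.** Assume model (2) and Conditions C1, C2 and C4. With probability at least $1-e^{-nr}\ge1-1/p$, every $\widehat\beta$ satisfying (3) obeys the following bounds.

(i) $\|\widehat\beta-\beta^*\|_2\le C\sigma R_1$, where $C=C(\delta,K)$.

(ii) If C3 also holds, $\|\widehat\beta-\beta^*\|_2\le C\sigma R_2$, where $C=C(\delta,K,L)$.

**Theorem 4.** Fix any design satisfying C1, and assume C4. There are $c,L_0>0$ depending only on $(\delta,K)$ such that every estimator $\widetilde\beta$ satisfies the following. The suprema range over $d$-sparse $\beta^*$, weights with at most $q$ outliers, and the stated error laws.

(i) Over errors satisfying C2, $\ \sup P(\|\widetilde\beta-\beta^*\|_2\ge c\sigma R_1)\ge3/8$.

(ii) Over errors satisfying C2 and C3 with any fixed $L\ge L_0$, $\ \sup P(\|\widetilde\beta-\beta^*\|_2\ge c\sigma R_2)\ge3/8$.

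The bounds match up to constants for every $\delta>0$. For $\delta=1$ under C3 there are three regimes:

- $\sqrt r$ when $\eta\le r$;
- $(\eta r)^{1/4}$ when $r\le\eta\le r^{1/3}$;
- $\eta$ when $\eta\ge r^{1/3}$.

In the middle regime, the outliers mask the rare large errors that determine the mean.

**Remark 4.** The gain under C3 is specific to multiplicative outliers. An unrestricted adversary can move mass $\eta$ of a Gaussian law by a distance of order $\eta^{-1/k}$. This keeps the density and the $k$th moment bounded, and changes the mean by order $\eta^\kappa$.

### 3.3 Robustness of fixed score functions

The proof of Theorem 3(ii) uses a score built from the error law, which has mean zero under every rescaling of that law. The usual scores chosen in advance cannot achieve the same bias.

**Theorem 5.** Consider the location model $x\equiv1$, with $0<\eta<1$. Let $\psi$ be odd, bounded and 1-Lipschitz, with $\psi(\sigma/2)>0$. There is a law in $\mathcal Q(0)$, with errors satisfying C3 for $L=2$, under which every solution of $E\psi(y-\theta)=0$ has
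$$|\theta|\ge\psi(\sigma/2)\,\eta^\kappa/6 .$$

In particular, Huber's score with any deterministic threshold of at least $\sigma/2$ has worst-case bias at least $\sigma\eta^\kappa/12$ under C3. The threshold may depend on $\eta$ and $\delta$.

## 4 A numerical example

Take $\eta=0.1$ and $\delta=1$. Let $\varepsilon$ equal $-1$ with probability $10/11$ and $10$ with probability $1/11$, so that it has mean zero and variance $10$. Let $S=1/w$ take the values $1,12,122,\dots$ with probabilities $0.9,0.09,0.009,\dots$. Then $y=1+S\varepsilon$ has the following law.

| Value | $0$ | $\pm11$ | $\pm121$ | $\pm1221$ | $\cdots$ |
|---|---|---|---|---|---|
| Probability of each value | $9/11$ | $0.9/11$ | $0.09/11$ | $0.009/11$ | $\cdots$ |

This law is symmetric, so it is also the law of $-1+S(-\varepsilon)$. No sample size can decide whether the intercept is $1$ or $-1$, although 90% of the observations are clean and each one is unbiased given its weight. This is possible because $ES=\infty$.

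## 5 Conclusions

Under C1, C2 and C4, variance inflation costs $\eta^{\delta/(1+\delta)}$ in sparse mean regression. A bound on the error mass near zero lowers the limiting cost to $\eta^\delta$ and exposes a term that couples the outlier fraction with the sample size.

We have not treated contaminated covariates or weights that depend on them. It also remains open how the constants depend on $L$, and whether the rate $R_2$ can be attained in polynomial time.

## A Proof of Theorems

By rescaling, we take $\sigma=1$ throughout.

### Proof of Theorem 1

(i) We use an affine variant of the St Petersburg law. Let $s_0=1$, $s_{j+1}=s_j/\eta+2$, and $P(S=s_j)=(1-\eta)\eta^j$. Then $P(S>1)=\eta$. Independently, let
$$P(\xi=-1)=\frac1{1+\eta},\qquad P(\xi=1/\eta)=\frac{\eta}{1+\eta}.$$
Then $E\xi=0$ and $E|\xi|^k=(1+\eta^{-\delta})/(1+\eta)$.

The variable $Z=1+S\xi$ vanishes when $(S,\xi)=(1,-1)$. It equals $1+s_j/\eta$ when $(S,\xi)=(s_j,1/\eta)$, and it equals $-(1+s_j/\eta)$ when $(S,\xi)=(s_{j+1},-1)$. Each of the last two events has probability $(1-\eta)\eta^{j+1}/(1+\eta)$. Hence $Z$ is symmetric.

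Take $(S,\xi)$ independent of $x$ and put $\varepsilon=(x^\top\beta)\xi$. Both $\varepsilon$ and $-\varepsilon$ satisfy C2 by the assumption on $\beta$. Given $x$, the responses
$$x^\top\beta+S\varepsilon=(x^\top\beta)Z\qquad\text{and}\qquad x^\top(-\beta)+S(-\varepsilon)=-(x^\top\beta)Z$$
have the same law.

(ii) This is the standard overlap argument. Given $x$, let $F$ and $F'$ be the laws of the two clean responses $x^\top\beta+\varepsilon$ and $x^\top\beta'+\varepsilon'$. The conditional law of $y$ dominates both $(1-\eta)F$ and $(1-\eta)F'$. We use nothing else about the contamination.

It follows that $F\wedge F'$ has mass at least $2-1/(1-\eta)=1-t$, where $t=\eta/(1-\eta)$. Let $m(x)$ be the mean of the normalized measure $F\wedge F'$. Since $F$ has mean $x^\top\beta$, Hölder's inequality gives
$$(1-t)|m(x)-x^\top\beta|\le\Big|\int(y-x^\top\beta)\,d(F-F\wedge F')\Big|\le t^\kappa E(|\varepsilon|^k\mid x)^{1/k}.$$
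The same holds for $\beta'$. Take $L^k$ norms and use $t^\kappa/(1-t)\le\eta^\kappa/(1-2\eta)$. ∎

### Proof of Theorem 2

We choose $S$ so that translating $S\xi$ is equivalent to changing the law of $\xi$ without changing its mean.

*Step 1: the weights.* Put $\lambda=\eta/(1+\eta)$. Define the operators $\partial f=f'$ and $Uf(z)=\lambda f(\lambda z)$, so that $\partial U=\lambda U\partial$. Let $(g_j)_{j\ge0}$ be the probability sequence with
$$g_j(1-\lambda^j)=\lambda g_{j-1},\qquad j\ge1.$$
This is the Euler distribution (Benkherouf and Bather, 1988). Since $g_j\le\eta g_{j-1}$, the sequence exists and $\sum_{j\ge1}g_j\le\eta$.

Let $P(S=\lambda^{-j})=g_j$. The operator $G=\sum_jg_jU^j$ maps the density of $\xi$ to that of $S\xi$. Put $\mathcal L=(I-\lambda U)\partial$. Comparing the coefficients of $U^j\partial$ gives the first identity below, and induction gives the second:
$$\partial G=G\mathcal L,\qquad \mathcal L^j=\Big\{\prod_{i=1}^j(I-\lambda^iU)\Big\}\partial^j. \tag{4}$$

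*Step 2: the errors.* Let $\phi(z)=1/(\pi\cosh z)$. For real $z$ and complex $\zeta$ with $|\zeta-z|\le1$, we have $|\cosh\zeta|\ge e^{-1}\cos(1)\cosh z$. Cauchy's estimate therefore gives $|\phi^{(j)}|\le6\,j!\,\phi$. Set
$$\omega=\lambda^k/2,\qquad f_0=(1-\omega)\sum_{l\ge0}\omega^lU^l\phi,\qquad \mu_k=\int|z|^k\phi .$$
Then $f_0$ is a symmetric density with
$$f_0\le1/\pi,\qquad \int|z|^kf_0\le2\mu_k,\qquad |f_0^{(j)}|\le6\,j!\,f_0,\qquad Uf_0\le f_0/\omega .$$
Since $U$ preserves order, (4) implies
$$|\mathcal L^jf_0|\le6\,j!\,(1+\lambda/\omega)^jf_0\le6\,j!\,(3\lambda^{-\delta})^jf_0 .$$
Hence, for $|\vartheta|\le\lambda^\delta/39$, the series $f_\vartheta=\sum_{j\ge0}\vartheta^j\mathcal L^jf_0/j!$ converges absolutely and
$$|f_\vartheta-f_0|\le6\sum_{j\ge1}13^{-j}f_0=f_0/2.$$

For $g=\mathcal L^jf_0$, both $|g|$ and $|g'|$ are bounded by a multiple of $f_0$. Consequently
$$\int\mathcal Lg=(1-\lambda)\int g'=0,\qquad \int z\,\mathcal Lg=\int zg'-\lambda\cdot\lambda^{-1}\int zg'=0.$$
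By dominated convergence, $f_\vartheta$ is a probability density with mean zero. It is bounded by $1/2$ and has $k$th absolute moment at most $3\mu_k$.

*Step 3: equality of laws.* The density $p_0=Gf_0$ satisfies $|p_0^{(j)}|\le6\,j!/\pi$, so it equals its Taylor series for increments smaller than one. By (4),
$$p_0(z+\vartheta)=\sum_j\frac{\vartheta^j}{j!}\,\partial^jGf_0(z)=Gf_\vartheta(z).$$
Thus, if $\xi_\vartheta$ has density $f_\vartheta$ and is independent of $S$, then $\vartheta+S\xi_\vartheta$ has density $p_0$ for every $|\vartheta|\le\lambda^\delta/39$.

Let $s(x)=c_1(1+|x^\top e_1|)$, where $c_1=c_1(\delta,K)$ is small enough that $3\mu_kEs(x)^k\le1$. For $|\theta|\le c_1\lambda^\delta/39$, draw $\varepsilon$ given $x$ as $s(x)\xi_\vartheta$ with $\vartheta=\theta x^\top e_1/s(x)$. This error satisfies C2 and has conditional density at most $1/(2c_1)$. The response is $y=s(x)(\vartheta+S\xi_\vartheta)$, whose conditional law does not depend on $\theta$. Finally, $\lambda\ge\eta/2$. ∎

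### Proof of Theorem 3

We begin with a relative deviation bound of the classical Vapnik–Chervonenkis type. We prove it because the observations are not identically distributed.

**Lemma.** If $p\ge n$ and $r\le1$, then $D(P_n,\bar P)\le C_0$ with probability at least $1-e^{-nr}$, for an absolute constant $C_0$.

**Proof of Lemma.** Let $m=\lceil1/r\rceil$. For $f\in\mathcal F_1$ put $\tilde f=\lfloor mf\rfloor/m$, and let $\mathcal G$ consist of all $\tilde f$ and $\tilde f^2$. On $2n$ given points, the values of $\tilde f$ are determined by which of the inequalities
$$x^\top u\ge a,\qquad x^\top u\le b,\qquad \pm(y-x^\top\beta)\ge jt/m\quad(1\le j\le m)$$
hold. Fix the sign and the supports of $u$ and $\beta$. Since $d/n\le r\le1$, there are then $2n(m+2)\le8n^2/d$ affine inequalities in at most $3d+3$ parameters. By Sauer's lemma they produce at most $\exp\{Cd\log(en/d)\}$ patterns. There are at most $(ep/d)^{3d}$ choices of supports. As $p\ge n$, the class $\mathcal G$ has at most $N=e^{C'nr}$ restrictions to any $2n$ points.

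Let $P_n'$ be the empirical law of an independent copy of the sample. Swapping each observation with its copy at random and applying Hoeffding's inequality shows that, outside probability $2Ne^{-v}$,
$$|P_ng-P_n'g|\le\{2v(P_ng^2+P_n'g^2)/n\}^{1/2}\quad\text{for all }g\in\mathcal G.$$
For each fixed $g$, the inequalities of Chebyshev and Markov show that, with probability at least $1/2$,
$$|P_n'g-\bar Pg|\le2(\bar Pg^2/n)^{1/2}\quad\text{and}\quad P_n'g^2\le4\bar Pg^2.$$
Conditioning on the first sample, we conclude that outside probability $4Ne^{-v}$,
$$|P_ng-\bar Pg|\le\{2v(P_ng^2+4\bar Pg^2)/n\}^{1/2}+2(\bar Pg^2/n)^{1/2}\quad\text{for all }g\in\mathcal G.$$
Take $v=\log(4N)+nr$ and note that $nr\ge1$. Every $f\in\mathcal F$ has some $g\in\mathcal G$ with $0\le f-g\le2r$, so the lemma follows. ∎

We work on the event of the lemma and treat $(\widehat\beta,\widehat Q)$ as fixed.

*Step 1: a basic identity.* Since $\bar P\in\mathcal Q(\beta^*)$, we have $D(P_n,\widehat Q)\le C_0+1$. Let $f\in\mathcal F_1$. Applying the two discrepancy bounds to $f^2$, and using $f^4\le f^2$, gives $P_nf^2+\bar Pf^2\le C(\widehat Qf^2+r)$. Applying them to $f$ then gives
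$$|\bar Pf-\widehat Qf|\le C\{(r\,\widehat Qf^2)^{1/2}+r\},\qquad f\in\mathcal F_1. \tag{5}$$

Let $\Delta=\widehat\beta-\beta^*$ and $\theta=\|\Delta\|_2$. We may assume $\theta>0$, and we put $u=\Delta/\theta$. Condition C1 gives $E(x^\top u)^4\le2K^4$. By the Paley–Zygmund and Chebyshev inequalities,
$$P(1/2\le|x^\top u|\le b)\ge2\pi_0,\qquad\text{where } b=6K^2,\quad \pi_0=1/(8K^4).$$
After changing the signs of $y$, $\beta^*$, $\widehat\beta$ and the errors if necessary, the event $A=\{1/2\le x^\top u\le b\}$ has probability at least $\pi_0$.

Let $(x,\varepsilon,S)$ and $(x',\varepsilon',S')$ be independent representations of $\bar P$ and $\widehat Q$. Put $Z=S\varepsilon$ and $A'=\{1/2\le x'^\top u\le b\}$. For bounded $\psi$, define
$$T(\psi)=E\,1_A\{\psi(Z)-\psi(Z-x^\top\Delta)\},\qquad \mathcal R(\psi)=(\widehat Q-\bar P)\big[1_A\,\psi(y-x^\top\widehat\beta)\big].$$
Then
$$T(\psi)=E\,1_A\psi(Z)-E\,1_{A'}\psi(S'\varepsilon')+\mathcal R(\psi). \tag{6}$$

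Put $B=2/\pi_0$. Since $E|\varepsilon|\le1$ and $P(S=1)\ge1/2$, we have $P(A,\,|Z|\le B)\ge\pi_0/4$. Hence, if $\psi$ is nondecreasing and has slope at least $\ell$ on $[-B-1,B+1]$, then
$$T(\psi)\ge(\ell\pi_0/8)\min(\theta,1). \tag{7}$$

Finally, let $W$ be independent of $S'$ with $E|W|^k\le1$. Splitting according to whether $S'=1$ gives, for $M\ge1$,
$$E\min(S'|W|,M)^2\le V_M:=M^{(1-\delta)_+}+\eta M^2. \tag{8}$$

*Step 2: proof of (i).* Take Huber's score $\psi(z)=M\{\rho_M(z)-\rho_M(-z)\}$ with $M=\max(r,\eta)^{-1/k}$. By C4, $M\ge B+1$. Since $E1_A\varepsilon=E1_{A'}\varepsilon'=0$, each of the first two terms on the right of (6) is at most $M^{-\delta}+\eta M$ in absolute value. Equations (5)–(8) yield
$$\min(\theta,1)\le C\{M^{-\delta}+\eta M+(rV_M)^{1/2}+rM\}\le C'R_1.$$
By C4 the right side is smaller than one, which proves (i).

*Step 3: a score that is unbiased at every scale.* Now assume C3. We remove the term $\eta M$. For $M\ge1$, to be chosen, define
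$$J(z,e)=\min(z_+e_-,M)-\min(z_-e_+,M),\qquad h(z)=E\,1_AJ(z,\varepsilon).$$
For $e<0$ we have $J(z,e)=M\rho_{M/|e|}(z)$, and for $e>0$ we have $J(z,e)=-M\rho_{M/e}(-z)$. In particular $h$ is nondecreasing and $|h|\le M$.

For all $s>0$, $J(sz,e)=-J(se,z)$. Integrating this over two independent copies of $(x,\varepsilon)$, both restricted to $A$, gives
$$E\,1_Ah(s\varepsilon)=0\qquad\text{for every }s>0. \tag{9}$$
Moreover $E1_A\varepsilon_+=E1_A\varepsilon_-$, and likewise for $(A',\varepsilon')$. Hence $E1_A1_{A'}(\varepsilon'_+\varepsilon_--\varepsilon'_-\varepsilon_+)=0$, and only the truncation contributes to the next expectation:
$$|E\,1_{A'}h(\varepsilon')|\le E\big[|\varepsilon\varepsilon'|\,1\{|\varepsilon\varepsilon'|>M\}\big]\le M^{-\delta}. \tag{10}$$

Next we undo the factor $S'$. As in deconvolution from partly contaminated data (Hesse, 1995), the large atom makes the inversion stable. Write the law of $S'$ as a mixture of the point mass at one, with weight $1-\eta$, and a law $H$ on $[1,\infty)$, with weight $\eta$. Let $W_1,W_2,\dots$ be independent with law $H$, and put
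$$\psi(z)=\sum_{j\ge0}\Big(\frac{-\eta}{1-\eta}\Big)^jE\,h(W_1\cdots W_jz).$$
The series for $E\psi(S'z)$ telescopes to $(1-\eta)h(z)$. Also
$$\psi=h+\int h(s\,\cdot)\,\nu(ds)$$
for a signed measure $\nu$ of total variation at most $\eta/(1-2\eta)\le2\eta$. Since $S$ and $S'$ are independent of the covariates and errors, (9) and (10) give
$$E\,1_A\psi(Z)=0,\qquad |E\,1_{A'}\psi(S'\varepsilon')|\le M^{-\delta}. \tag{11}$$

*Step 4: the stochastic term.* Apply (5) to the function $J(\cdot,e)/M$ for each $e$, and average over $e$. Jensen's inequality and (8) with $W=\varepsilon\varepsilon'$ give $|\mathcal R(h)|\le C\{(rV_M)^{1/2}+rM\}$.

For every $s$, (5) also gives $|\mathcal R(h(s\,\cdot))|\le CM\sqrt r$. Since $\eta M\sqrt r\le(rV_M)^{1/2}$,
$$|\mathcal R(\psi)|\le C\{(rV_M)^{1/2}+rM\}. \tag{12}$$

*Step 5: a lower bound on $T(\psi)$.* By C3,
$$E1_A\varepsilon_\pm=\tfrac12E1_A|\varepsilon|\ge\tfrac12\int_0^{\pi_0/L}(\pi_0-Lt)\,dt=\frac{\pi_0^2}{4L}.$$
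For almost every $z\in(0,B+1]$,
$$h'(z)=E\,1_A\varepsilon_-1\{z\varepsilon_-<M\}\ge\frac{\pi_0^2}{4L}-\Big(\frac{B+1}{M}\Big)^\delta,$$
and the same lower bound holds on $[-B-1,0)$. By (7), there are $M_0\ge1$ and $c_2>0$, depending on $(\delta,K,L)$, such that $T(h)\ge c_2\min(\theta,1)$ whenever $M\ge M_0$.

To control $\psi-h$, put $v=b\theta$, so that $0\le x^\top\Delta\le v$ on $A$. Let $g$ be either $\rho_t$ or $-\rho_t(-\,\cdot)$. Then
$$0\le1_A\{g(Z)-g(Z-x^\top\Delta)\}\le\min(v/t,1)\,1\{|Z|\le t+v\}.$$
Since $|Z|\ge|\varepsilon|$, Condition C3 gives $0\le T(g)\le\min(1,2Lv)$, uniformly in $t$. Therefore
$$|T(\psi-h)|\le2\eta M\min(1,2Lb\theta).$$
It follows that, for some $c_3=c_3(\delta,K,L)>0$,
$$T(\psi)\ge\tfrac12c_2\min(\theta,1)\qquad\text{whenever }M_0\le M\le c_3/\eta. \tag{13}$$

*Step 6: proof of (ii).* For $M$ in this range, (6) and (11)–(13) give
$$\min(\theta,1)\le C\big\{M^{-\delta}+(rM^{(1-\delta)_+})^{1/2}+M\sqrt{\eta r}+rM\big\}.$$
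Choose $M=\min\{r^{-1/k},(\eta r)^{-1/(2k)},c_3/\eta\}$, with $1/0=\infty$. By C4, $M\ge M_0$. The first term is at most $r^\kappa+(\eta r)^{\kappa/2}+(\eta/c_3)^\delta$. The other three are at most $r^{\min\{\kappa,1/2\}}$, $(\eta r)^{\kappa/2}$ and $r^\kappa$, respectively. Hence $\min(\theta,1)\le C'R_2$, and this bound is smaller than one by C4. ∎

### Proof of Theorem 4

It suffices to prove a lower bound for each term of $R_1$ and $R_2$ separately.

*Step 1: random weights.* Put $\eta_0=\eta/8$. Draw independent weights $w_i=1/S_i$ with $P(S_i>1)\le\eta_0$, independently of the covariates and errors. By Markov's inequality, there are more than $q$ outliers with probability at most $1/8$.

Suppose that, under such weights, an estimator has error at least $t$ with average probability at least $1/2$ over a finite family of models. Then some member of the family and some fixed admissible weights give error at least $t$ with probability at least $3/8$.

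Applying this to Theorems 1(i) and 2, with $\eta_0$ in place of $\eta$ and coefficient vectors proportional to $e_1$, yields the term $\eta^\kappa$ in (i) and the term $\eta^\delta$ in (ii). The remaining constructions have bounded error densities and serve for both parts.

*Step 2: Fano's inequality.* By C4, $d\le p/8$. The sparse Varshamov–Gilbert bound (Rigollet and Hütter, 2023, Chapter 4) provides $d$-sparse unit vectors $u_1,\dots,u_N$ at mutual distances at least $1/\sqrt2$, with
$$\log N\ge(d/8)\log\{1+p/(2d)\}.$$
Thus $\log N\ge c\,nr$, and $N\ge16$ when $c_0$ is small.

Consider models with coefficients $\theta u_j$. Suppose their one-observation laws all have Kullback–Leibler divergence at most $c_4r$ from a common law, where $c_4$ is a small absolute constant. Fano's inequality then gives error at least $\theta/3$ with average probability at least
$$1-(c_4nr+\log2)/\log N\ge1/2.$$
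Independent Gaussian errors with unit weights allow $\theta\asymp\sqrt r$.

*Step 3: the terms $r^\kappa$ and $(\eta r)^{\kappa/2}$.* Put
$$\tau=\max\{r,\sqrt{\eta_0r}\}\le1/2,\qquad M=\tau^{-1/k}.$$
We need a lower bound of order $\tau^\kappa=\tau M=M^{-\delta}$. If $\eta_0M>1$, then $\tau^\kappa<\eta_0^\delta\le\eta_0^\kappa$, and Step 1 suffices. We therefore assume $\eta_0M\le1$.

Let $\beta=c_5\tau Mu$, where $u$ is one of the $u_j$ and $c_5\le1/(2K)$. Put $\vartheta=x^\top\beta$ and $v=\vartheta/(\tau M)=c_5x^\top u$. Given $x$, let
$$\varepsilon\sim(1-\tau)\,N(-\vartheta,1)+\tau\,N(Mv-\vartheta,M^2).$$
This law has mean zero and density at most one. Since $\tau M^k=1$, Condition C1 gives $E|\varepsilon|^k\le C(\delta,K)$. Dividing $y$, $\beta$ and $\varepsilon$ by a constant enforces C2, and C3 with some $L_0(\delta,K)$, without changing any divergence.

Let $P(S=M^j)=g_j$, where $g_0=1-\eta_0$ and $g_j=\eta_02^{-j}$ for $j\ge1$. Given $x$, the law of $y=\vartheta+S\varepsilon$ is
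$$(1-\tau)g_0N(0,1)+\sum_{j\ge1}\big\{a_jN(M^jm_j,M^{2j})+b_jN(M^jm_j',M^{2j})\big\},$$
where
$$a_j=(1-\tau)g_j,\qquad b_j=\tau g_{j-1},\qquad m_j=(M^{-j}-1)\vartheta,\qquad m_j'=v+(M^{-j}-M^{-1})\vartheta .$$
In particular $|m_j|\le|\vartheta|$ and $|m_j'|\le2|v|$.

As the common law, take the model with $\beta=0$, in which all these means vanish. We use joint convexity of the $\chi^2$ divergence over the index $j$, together with $\chi^2\{N(m,1),N(0,1)\}=e^{m^2}-1$. The conditional divergence is at most
$$2\eta_0(e^{\vartheta^2}-1)+2(e^{4v^2}-1)\sum_{j\ge1}\frac{b_j^2}{a_j+b_j},$$
where terms of zero weight are omitted. In the sum, the term $j=1$ is at most $\min(\tau,4\tau^2/\eta_0)\le4r$. The other terms total at most $4\eta_0\tau^2\le4r$.

By C1 and Jensen's inequality, $Ee^{t(x^\top u)^2}-1\le K^2t$ for $0\le t\le K^{-2}$. The Kullback–Leibler divergence is therefore at most
$$2K^2c_5^2\,(\eta_0\tau^2M^2+32r).$$
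If $\tau=r$, then $\eta_0\le r$ and $\tau M\le1$, so $\eta_0\tau^2M^2\le r$. Otherwise $\eta_0\tau^2M^2=r(\eta_0M)^2\le r$. For small $c_5$ the divergence is thus at most $c_4r$, and Step 2 completes the proof. ∎

### Proof of Theorem 5

Let $b$ be the supremum of $|E\psi(y)|$ over the laws in the statement. All errors below satisfy $|\varepsilon|\ge1/2$, and hence C3 with $L=2$.

First let $\varepsilon=1/2$ with probability $2/3$ and $\varepsilon=-1$ otherwise. Compare $S\equiv1$ with the law that puts mass $\eta$ at $s\ge1$ and the rest at one. This gives $|E\psi(s\varepsilon)|\le2b/\eta$, that is,
$$|2\psi(s/2)-\psi(s)|\le6b/\eta .$$
Hence the finite number $N=\sup_{z\ge1/2}|\psi(z)|$ satisfies $2N\le N+6b/\eta$, so $N\le6b/\eta$.

Next put $M=\eta^{-1/k}$ and $\tau=\eta/4$. Let $\varepsilon$ take the values $-M$, $1/2$ and $-1/2$ with respective probabilities
$$\tau,\qquad (1-\tau)/2+\tau M,\qquad (1-\tau)/2-\tau M.$$
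These are nonnegative because $\tau\le\tau M\le1/4$. This error has mean zero and $E|\varepsilon|^k\le3/4$. With $S\equiv1$ we obtain
$$b\ge\tau\{2M\psi(1/2)-\psi(M)\}\ge\tfrac12\psi(1/2)\eta^\kappa-\tfrac32b.$$
Thus $b\ge\psi(1/2)\eta^\kappa/5$, and some admissible law has $|E\psi(y)|\ge\psi(1/2)\eta^\kappa/6$. Since $\psi$ is 1-Lipschitz, every root $\theta$ of $E\psi(y-\theta)=0$ satisfies $|\theta|\ge|E\psi(y)|$. ∎
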